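\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vt}{V_{\mathrm{th}}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Cg}{\ensuremath{(\mathrm{C}_\gamma)}}

\title[What threshold strategies lose]{What Threshold Strategies Lose When the Absorbing Boundary Follows the Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Egami and Oryu studied the optimal stopping of a spectrally negative L\'evy process $X$ that is absorbed when it falls more than $b$ below its running maximum $S$. Their strategies stop when $S-X$ exceeds a threshold $l(S)$. We determine how much such strategies can lose. Suppose that the L\'evy measure has no atoms, that $X$ starts at its maximum, and that the only payoff is a nonnegative, lower semicontinuous reward $g(X,S)$ which is nondecreasing in $X$. We find the exact worst-case ratio of the optimal value to the best threshold value, over all drifts, discount rates and such rewards. It is $1$ if there are no jumps smaller than $b$. Otherwise it is at least $e$; it equals $e$ if and only if the sizes of these jumps have a nonincreasing density; and it is finite if and only if they satisfy a one-sided doubling condition. It is $\exp(\Gamma(p+1)^{1/p})$ for gamma jumps of shape $p\ge1$, and infinite for lognormal jumps.

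In the bank model with exponential losses, thresholds therefore secure a fraction $1/e$ of the value of every such reward, and no larger fraction holds uniformly in the parameters. Moreover, for each fixed process with jumps smaller than $b$ and each discount rate, some reward of this kind makes thresholds strictly suboptimal.
\end{abstract}

\maketitle

\noindent{\small\textbf{Key words:} Optimal stopping; drawdown; threshold strategies; sharp constants; spectrally negative L\'evy processes.\\
Mathematics Subject Classification (2020): Primary: 60G40. Secondary: 60G51.}

\section{Introduction}

Stopping problems for a process and its running maximum are often solved by waiting until the process has fallen far enough below the maximum. For diffusions this goes back to Shepp and Shiryaev \cite{SS} and to the maximality principle of Peskir \cite{Peskir}. For spectrally negative L\'evy processes, such rules have been proved optimal for particular payoffs: see \cite{AKP} for Russian options, \cite{KO,Ott} for capped options on the maximum, and \cite{CvS,MPM} for optimal prediction. In one dimension there are general conditions for a threshold to be optimal \cite{LY,LongZhang}. With jumps and two state variables, optimality is usually verified one problem at a time.

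Egami and Oryu \cite{EO} consider a spectrally negative L\'evy process $X$ with running maximum $S$, absorbed as soon as the drawdown
\[
Y_t=S_t-X_t
\]
exceeds a constant $b$. Their model describes a bank whose debt grows with its assets. For general payoffs they evaluate the \emph{threshold strategies}, which stop when $Y>l(S)$ for some function $l$. They leave optimality among all stopping times to a verification lemma, to be checked in each application. Diffusion versions of the model are treated in \cite{EO2,LeungZhang}. The closest result with jumps that we know is due to Rodosthenous and Zhang \cite{RZ}. They replace absorption by extra discounting, assume a monotone jump density, and solve the problem for isoelastic utilities; a trailing stop is then sometimes part of the optimal rule. We know of no earlier bound on what the threshold class loses for general rewards.

The source of the loss is easy to describe. A threshold strategy must stop wherever a jump across the threshold happens to land, while an unrestricted strategy may wait there for a recovery. We compute the worst case of this loss. We assume, as in \cite{EO}, that the L\'evy measure has no atoms. We also assume that $X_0=S_0$, that there is no running income or penalty, and that the reward $g(x,s)$ is nonnegative, lower semicontinuous and nondecreasing in $x$. Let $\nu$ be the L\'evy measure of the jump sizes, restricted to $(0,b)$, and let $\gamma^*$ be the infimum of the numbers $\gamma>0$ for which
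\[
\int_{(c,\infty)}e^{-\lambda(h-c)}\,\nu(\diff h)\le \nu\big(c,\,c+\gamma/\lambda\big]\qquad\text{for all }c,\lambda>0. \tag{$\mathrm{C}_\gamma$}
\]
Our main result, Theorem \ref{thm:main}, is that the worst ratio of the optimal value to the best threshold value, over all drifts, discount rates and such rewards, is exactly $e^{\gamma^*}$. This ratio does not depend on the Gaussian coefficient or on the overall jump intensity, and it takes no value strictly between $1$ and $e$. It equals $e$ exactly when $\nu$ is nonzero and has a nonincreasing density. It can be infinite for smooth jump densities.

The question resembles that of sharp prophet inequalities for single-threshold rules \cite{GMZ,SC}, although our benchmark is the best stopping time. For the guarantee, we place the threshold ahead of the optimal stopping region, at a distance read off the scale function, and compare the two strategies jump by jump. For the matching examples, we use the excursion decomposition of \cite{EO}, which builds on Bertoin \cite{Bertoin} and Pistorius \cite{Pistorius}.

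Section \ref{sec:model} sets up the model and collects the known facts that we use. In Section \ref{sec:ratio} we prove the two bounds and evaluate $\gamma^*$. Section \ref{sec:bank} returns to the bank and gives an example in closed form.

\section{Mathematical Model}\label{sec:model}

Let $X$ be a spectrally negative L\'evy process with Laplace exponent
\[
\psi(\beta)=\mu\beta+\tfrac12\sigma^2\beta^2+\int_{(0,\infty)}\big(e^{-\beta h}-1+\beta h\one_{\{h<1\}}\big)\Pi(\diff h).
\]
Thus $\Pi$ records the sizes of the downward jumps.

\begin{assump}\label{ass}
The paths of $X$ are not monotone, and $\Pi$ has no atoms.
\end{assump}

Fix $b>0$ and put $\nu:=\Pi(\,\cdot\cap(0,b))$. Under $\p^{x,s}$, where $x\le s$, we have $X_0=x$, $S_t=s\vee\sup_{u\le t}X_u$ and $Y=S-X$. Note that $S$ is continuous and that $Y$ has no downward jumps. Set
\[
\tau_c:=\inf\{t\ge0:Y_t>c\},\qquad \zeta:=\tau_b,\qquad \tau(l):=\inf\{t\ge0:Y_t>l(S_t)\},
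\]
where $l:\R\to\R$ is Borel. We allow negative values of $l$, which mean stopping on arrival at that level. This only strengthens our counterexamples, and Remark \ref{rem:nonneg} shows that the guarantee needs such values only if $\sigma=0$ and $\Pi$ is finite.

Let $\G$ be the class of lower semicontinuous functions $g:\R^2\to[0,\infty)$ that are nondecreasing in the first variable. For a discount rate $q\ge0$, define
\[
u(s;\tau):=\E^{s,s}\big[\one_{\{\tau<\zeta\}}e^{-q\tau}g(X_\tau,S_\tau)\big],\qquad
V(s):=\sup_{\tau}u(s;\tau),\qquad \Vt(s):=\sup_l u(s;\tau(l)).
\]
The first supremum is over all stopping times of the natural filtration of $X$, enlarged in the usual way. This is problem (2.1) of \cite{EO} with $f=k=0$. The quantity that we want to find is
\begin{equation}\label{eq:R}
R(\sigma,\Pi,b):=\inf\big\{C\ge1: V(s)\le C\,\Vt(s)\ \text{for all }\mu,\ q\ge0,\ g\in\G,\ s\in\R\big\}.
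\end{equation}
Here $\mu$ ranges over the drifts allowed by Assumption \ref{ass}, and $\inf\emptyset=\infty$ throughout.

The following lemma says that $Y$ does not touch $b$ before absorption.

\begin{lemma}\label{lem:zeta}
If $Y_0<b$, then almost surely $\zeta<\infty$ and $\tau_c\uparrow\zeta$ as $c\uparrow b$. Consequently $\{\tau<\zeta\}=\{\sup_{t\le\tau}Y_t<b\}$ almost surely, for every stopping time $\tau$.
\end{lemma}

\begin{proof}
Let $Y_0=y<c$. By \cite[Theorem 1]{AKP}, in the form given in \cite[Theorem 8.10]{Kyprianou},
\[
\E[e^{-\tau_c}]=1+\int_0^{c-y}W^{(1)}(x)\diff x-W^{(1)}(c-y)\frac{W^{(1)}(c)}{W^{(1)\prime}(c)},
\]
where $W^{(1)}$ is the scale function recalled in Section \ref{sec:scale}. It is $C^1$ on $(0,\infty)$, so the right side is continuous in $c$. Since $\tau_c$ increases with $c$, we get $\tau_c\uparrow\zeta$. Moreover $\zeta<\infty$, because $X$ has a positive probability of falling by more than $b$ during each of infinitely many disjoint time intervals of a suitable fixed length. The last assertion follows from $\tau_c\uparrow\zeta$ and right-continuity.
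\end{proof}

\subsection{Note on the Unrestricted Problem}\label{sec:note}
It is convenient to use the coordinates $(y,s)$, and to write $\E_{y,s}:=\E^{s-y,s}$ and $G(y,s):=g(s-y,s)$. Suppose that $G$ is bounded and continuous and vanishes for $y\ge b$. Put
\[
v(y,s):=\sup_\tau\E_{y,s}\big[\one_{\{\tau<\zeta\}}e^{-q\tau}G(Y_\tau,S_\tau)\big]\quad(0\le y<b),\qquad v(y,s):=0\quad(y\ge b).
\]
Let $D:=\{v=G\}$, and let $\tau_D\le\zeta$ be the first entry time of $(Y,S)$ into $D$.

\begin{lemma}\label{lem:snell}
The function $v$ is lower semicontinuous, so $D$ is closed. For $y<b$ and every stopping time $\tau\le\zeta$,
\[
\E_{y,s}\big[e^{-q\tau}v(Y_\tau,S_\tau)\big]\le v(y,s),
\]
with equality if $\tau\le\tau_D$.
\end{lemma}

\begin{proof}
Take one copy of $X$ started at $0$, with running supremum $\overline X$, and realize all initial states by $Y_t=y\vee\overline X_t-X_t$ and $S_t=s+(\overline X_t-y)^+$. These are continuous in $(y,s)$, uniformly in $t$. By Lemma \ref{lem:zeta}, the indicator in the definition of $v$ may be replaced by that of $\{\sup_{t\le\tau}Y_t<b\}$, and the resulting formula also holds for $y\ge b$. By Fatou's lemma, $v$ is then a supremum of lower semicontinuous functions.

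We now use \cite[Theorem 2.4 and Corollary 2.9]{PS}. Consider a right-continuous, quasi-left-continuous strong Markov process with a bounded continuous gain and a lower semicontinuous value function. If the first entry time into the set where gain and value agree is almost surely finite from every state, then it is optimal, the value function is superharmonic, and the value process stopped at that time is a right-continuous martingale. Apply this to $(t,Y_t,S_t)$, stopped on entering $\{y\ge b\}$, with gain $e^{-qt}G(y,s)$.
\end{proof}

\subsection{Scale functions and excursions}\label{sec:scale}
The facts below can be found in \cite[Chapter VII]{Bertoin} and \cite[Chapter 8]{Kyprianou}. Let $\Phi$ be the largest root of $\psi=q$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\beta)-q)$ for $\beta>\Phi$. Under Assumption \ref{ass} it is $C^1$ on $(0,\infty)$; see \cite{CKS}. If $T(w)$ is the first time that $Y=w$, the two-sided exit formula reads
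\begin{equation}\label{eq:exit}
\E_{y,s}\big[e^{-qT(w)};\,T(w)<\zeta\big]=\frac{W(b-y)}{W(b-w)},\qquad 0\le w\le y<b.
\end{equation}

Define $\widetilde\p$ by the density process $e^{\Phi X_t-qt}$ with respect to $\p^{0,0}$. Under $\widetilde\p$, the process $X$ has Laplace exponent $\psi(\beta+\Phi)-q$, jump measure $e^{-\Phi h}\Pi(\diff h)$ and $0$-scale function $\Wt(x):=e^{-\Phi x}W(x)$, and it is unbounded above. The excursions $\epsilon$ of $Y$ from zero, indexed by the level of $S$, form a Poisson point process. We write $n$ for its characteristic measure and $\bar\epsilon$ for the height of an excursion. Then, for $z>0$,
\begin{equation}\label{eq:eta}
\eta(z):=n(\bar\epsilon>z)=\frac{\Wt'(z)}{\Wt(z)},\qquad \kappa(z):=\frac{W'(z)}{W(z)}=\Phi+\eta(z).
\end{equation}
Both functions are positive, continuous and nonincreasing. The total mass $\eta(0)$ is finite only if $\sigma=0$ and $\Pi$ is finite, in which case every excursion begins with a jump.

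Let $I:=\{z\in[0,b]:\eta(z)<\infty\}$. For $z\in I$, let $t_z:=\inf\{t\ge0:\epsilon(t)>z\}$ and define the \emph{landing measure}
\[
m_z(\diff y):=n\big(\bar\epsilon>z,\ \epsilon(t_z)\in\diff y\big),
\]
which is carried by $[z,\infty)$. After $t_z$, the excursion moves like $-X$ under $\widetilde\p$ until it reaches zero. Hence
\begin{equation}\label{eq:mass}
\eta(z)-\eta(b)=\int\frac{\Wt(b-y)}{\Wt(b)}\,m_z(\diff y),\qquad z\in I.
\end{equation}

\section{Explicit Worst-Case Ratio}\label{sec:ratio}

Recall condition \Cg{} from the introduction. It becomes weaker as $\gamma$ increases, and $\gamma^*\in[0,\infty]$ is the infimum of the $\gamma>0$ for which it holds.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the ratio \eqref{eq:R} is $R(\sigma,\Pi,b)=e^{\gamma^*}$.
\end{theorem}

The two inequalities are Propositions \ref{prop:upper} and \ref{prop:lower} below.

\subsection{When the condition holds}

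\begin{proposition}\label{prop:upper}
If \Cg{} holds, then $V(s)\le e^\gamma\Vt(s)$ for all $\mu$, $q\ge0$, $g\in\G$ and $s\in\R$.
\end{proposition}

We first reduce to the setting of Section \ref{sec:note}. The functions
\[
g_j(x,s):=\min\Big\{j,\ \ j(b-s+x)^+,\ \inf_{z\in\R^2}\big(g((x,s)+z)+j|z|\big)\Big\}
\]
are bounded, continuous and nondecreasing in $x$, and they increase to $g\one_{\{s-x<b\}}$. By Lemma \ref{lem:zeta} and monotone convergence, their optimal values increase to $V(s)$. Their threshold values are at most $\Vt(s)$. So we may assume that $G$ is bounded, continuous, nonincreasing in $y$, and zero for $y\ge b$.

Let $a(s):=\min\{y\ge0:(y,s)\in D\}\le b$ be the smallest drawdown at which it is optimal to stop. Since $D$ is closed, $a$ is lower semicontinuous. We define the Borel function
\begin{equation}\label{eq:l0}
l_0(s):=a(s)-\frac{\gamma}{\kappa(b-a(s))}\quad\text{if }a(s)<b,\qquad l_0(s):=b\quad\text{if }a(s)=b,
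\end{equation}
and the closed set $B:=\{v\le e^\gamma G\}$. The next lemma bounds the loss from stopping at this threshold. The bound is pointwise for a continuous crossing, and holds on average for a crossing by a jump.

\begin{lemma}\label{lem:local}
Suppose that \Cg{} holds, and let $s\in\R$.
\begin{itemize}
\item[(i)] The point $(l_0(s)^+,s)$ belongs to $B$.
\item[(ii)] For $0\le y\le l_0(s)$,
\[
\int_{\{y+h>l_0(s)\}}v(y+h,s)\,\Pi(\diff h)\le e^\gamma\int_{\{y+h>l_0(s)\}}G(y+h,s)\,\Pi(\diff h).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Both claims are trivial if $a(s)=b$. Otherwise, drop $s$ from the notation and put $\lambda:=\kappa(b-a)$, so that $l_0=a-\gamma/\lambda$.

Let $0\le y\le a$. Apply Lemma \ref{lem:snell} from the starting point $a$ with the time $T(y)\wedge\zeta$. By \eqref{eq:exit}, $G(a)=v(a)\ge v(y)W(b-a)/W(b-y)$. Since $\kappa\le\lambda$ on $[b-a,b]$, this gives
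\begin{equation}\label{eq:above}
v(y)\le G(a)e^{\lambda(a-y)},\qquad 0\le y\le a.
\end{equation}
In particular $v(l_0^+)\le e^\gamma G(a)\le e^\gamma G(l_0^+)$, which is (i).

For $0<r<G(a)$, write $\{y\ge0:G(y)>r\}=[0,w_r)$, where $a<w_r<b$. Start now from $y\in(a,b)$. The process $Y$ cannot pass below $a$ without entering $D$, so $S_{\tau_D}=s$ and $Y_{\tau_D}\ge a$. By Lemma \ref{lem:snell},
\[
v(y)=\int_0^{G(a)}\E_{y,s}\big[e^{-q\tau_D};\,Y_{\tau_D}<w_r\big]\diff r.
\]
If $y>w_r$, the event in this expectation implies $T(w_r)<\tau_D\le\zeta$. The expectation is then at most $W(b-y)/W(b-w_r)\le e^{\lambda(w_r-y)}$, because $\kappa\ge\lambda$ on $(0,b-a]$. If $y\le w_r$, it is at most $1$. Together with \eqref{eq:above}, this shows that
\begin{equation}\label{eq:envelope}
v(y)\le\int_0^{G(a)}\min\big\{e^\gamma,\,e^{\lambda(w_r-y)}\big\}\diff r\qquad\text{for all }y\ge l_0^+.
\end{equation}

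To prove (ii), let $0\le y\le l_0$. We may replace $\Pi$ by $\nu$, since $v$ and $G$ vanish on $[b,\infty)$. Fix $r$ and put $c:=w_r-y-\gamma/\lambda$, so that $c>l_0-y\ge0$. By \Cg,
\begin{align*}
\int_{(l_0-y,\infty)}\min\big\{e^\gamma,e^{\lambda(w_r-y-h)}\big\}\nu(\diff h)
&=e^\gamma\Big(\nu(l_0-y,c]+\int_{(c,\infty)}e^{-\lambda(h-c)}\nu(\diff h)\Big)\\
&\le e^\gamma\,\nu(l_0-y,\,w_r-y].
\end{align*}
Now integrate over $r$. As $\nu$ has no atoms and $\int_0^{G(a)}\one_{\{y+h<w_r\}}\diff r\le G(y+h)$, claim (ii) follows from \eqref{eq:envelope}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let the process start at $X_0=S_0=s_0$, and put $s_*:=\inf\{s\ge s_0:(0,s)\in B\}$. By Lemma \ref{lem:local}(i), $l_0>0$ on $[s_0,s_*)$. Define $l:=l_0$ on $[s_0,s_*)$ and $l:=-1$ elsewhere, and let $\tau:=\tau(l)$. Then $\tau\le\zeta$ and $S_\tau\le s_*$. Every point $(y,s)\in D$ with $y<b$ satisfies $y\ge a(s)>l(s)$. Hence $\tau\le\tau_D$, and Lemma \ref{lem:snell} gives
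\begin{equation}\label{eq:mart}
V(s_0)=\E_{0,s_0}\big[e^{-q\tau}v(Y_\tau,S_\tau)\big].
\end{equation}

Let $J$ be the event that $X$ jumps at time $\tau$ and $Y_\tau>l(S_\tau)$. For any nonnegative Borel function $F$, the compensation formula gives
\[
\E_{0,s_0}\big[e^{-q\tau}F(Y_\tau,S_\tau);J\big]=\E_{0,s_0}\int_0^\tau e^{-qt}\int_{\{Y_t+h>l(S_t)\}}F(Y_t+h,S_t)\,\Pi(\diff h)\,\diff t.
\]
For $t<\tau$ we have $0\le Y_t\le l(S_t)=l_0(S_t)$. Taking $F=v$ and $F=G$ and using Lemma \ref{lem:local}(ii), we obtain
\begin{equation}\label{eq:onJ}
\E_{0,s_0}\big[e^{-q\tau}v(Y_\tau,S_\tau);J\big]\le e^\gamma\,\E_{0,s_0}\big[e^{-q\tau}G(Y_\tau,S_\tau);J\big].
\end{equation}

Outside $J$ we claim that $(Y_\tau,S_\tau)\in B$. Suppose first that $Y_\tau>0$. Then $\tau>0$, and $S$ is constant just after $\tau$, so $Y_\tau\ge l(S_\tau)$. If this inequality were strict, $X$ would be continuous at $\tau$, since we are outside $J$. Then $S$ would also be constant just before $\tau$, and the strict inequality would hold there, which is impossible. Thus $Y_\tau=l_0(S_\tau)$, and Lemma \ref{lem:local}(i) applies.

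Suppose next that $Y_\tau=0$. If $S_\tau=s_*$, the claim holds because $B$ is closed. If $S_\tau<s_*$, there are times $t_j\downarrow\tau$ with $0<l_0(S_{t_j})<Y_{t_j}\to0$. Then $(0,S_\tau)$ is the limit of the points $(l_0(S_{t_j}),S_{t_j})\in B$, and the claim holds again.

The claim, \eqref{eq:mart} and \eqref{eq:onJ} yield $V(s_0)\le e^\gamma\E_{0,s_0}[e^{-q\tau}G(Y_\tau,S_\tau)]$. The last expectation is $u(s_0;\tau(l))$, since $G(Y_\zeta,S_\zeta)=0$.
\end{proof}

\begin{remark}\label{rem:nonneg}
If $\sigma>0$ or $\Pi$ is infinite, then $Y$ takes positive values immediately after $X$ reaches $s_*$. We may then replace $-1$ by $0$ in the definition of $l$ without changing $\tau$. In these cases the guarantee holds for the nonnegative thresholds of \cite{EO}.
\end{remark}

\subsection{When the condition fails}
We use rewards of the form
\begin{equation}\label{eq:critical}
g(x,s)=e^{\kappa(b)s}H(s-x),
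\end{equation}
where $H\ge0$ is bounded and Borel and vanishes on $[b,\infty)$. The growth rate $\kappa(b)$ exactly offsets discounting and absorption. The choice $H=\one_{(-\infty,a)}$, with $0<a<b$, gives a member of $\G$, which we call $g_a$.

\begin{lemma}\label{lem:eval}
For the reward \eqref{eq:critical}, the following hold.
\begin{itemize}
\item[(i)] If $0<a<b$ and $\eta(a)>\eta(b)$, then $V(0)\ge H(a)W(b)/W(b-a)$.
\item[(ii)] We have $\Vt(0)\le K$ for every constant $K\ge H(0)$ such that
\begin{equation}\label{eq:test}
\int e^{\Phi y}H(y)\,m_z(\diff y)\le K\big(\eta(z)-\eta(b)\big)\qquad\text{for all }z\in I.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The change of measure and \eqref{eq:eta} give
\[
u(0;\tau)=\widetilde\E\big[\one_{\{\tau<\zeta\}}e^{\eta(b)S_\tau}e^{\Phi Y_\tau}H(Y_\tau)\big].
\]

(i) Take $\tau=T(a)$, and let $\mathcal A$ be the set of excursions that visit $a$ before exceeding $b$. Every excursion with $a<\bar\epsilon\le b$ lies in $\mathcal A$, since it returns to zero without downward jumps. Also $n(\bar\epsilon=a)=0$, as $\eta$ is continuous. The Markov property at the first visit to $a$ therefore gives
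\[
\eta(a)-\eta(b)=n(\mathcal A)\,\Wt(b-a)/\Wt(b).
\]
We have $\tau<\zeta$ exactly when the first excursion higher than $a$ lies in $\mathcal A$. Hence
\[
u(0;\tau)=e^{\Phi a}H(a)\,n(\mathcal A)\int_0^\infty e^{(\eta(b)-\eta(a))r}\diff r=H(a)\frac{W(b)}{W(b-a)}.
\]

(ii) We decompose according to the level of $S$, as in \cite[Section 3.1]{EO}. Replacing $l$ by $l\wedge b$ does not change the payoff, so let $l\le b$. Then $\tau(l)\le\zeta$, and the indicator may be dropped because $H(Y_\zeta)=0$. Let $r_*$ be the supremum of the $r\ge0$ such that $l\ge0$ on $[0,r)$ and $\int_0^r\eta(l(w))\diff w<\infty$.

On $[0,r_*)$, the levels $r$ whose excursion exceeds $l(r)$ form a Poisson process with intensity $\eta(l(r))$. If there is such a level, $\tau(l)$ occurs in the excursion at the first one, at time $t_{l(r)}$ of that excursion. If there is none, then almost surely $r_*<\infty$, and every interval $[r_*,r_*+\delta)$ contains a level where $l<0$ or a level whose excursion exceeds $l$. In that case $\tau(l)$ is the time at which $X$ reaches $r_*$, since almost surely there is no excursion at this fixed level. With
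\[
P(r):=\exp\Big(-\int_0^r\big(\eta(l(w))-\eta(b)\big)\diff w\Big),\qquad 0\le r\le r_*,
\]
we conclude that
\[
u(0;\tau(l))=\int_0^{r_*}P(r)\int e^{\Phi y}H(y)\,m_{l(r)}(\diff y)\,\diff r+\one_{\{r_*<\infty\}}P(r_*)H(0).
\]
By \eqref{eq:test}, this is at most $K(1-P(r_*))+KP(r_*)=K$.
\end{proof}

Applying (i) at levels that increase to $a$, we find that the reward $g_a$ satisfies
\begin{equation}\label{eq:Vga}
V(0)\ge\frac{W(b)}{W(b-a)}\ge e^{\Phi a}\qquad\text{whenever }\eta(a)>\eta(b).
\end{equation}

Next we fix $\sigma$, $\Pi$ and $\lambda>0$, and let $\mu\to\infty$ with $q:=\psi(\lambda)$. For large $\mu$ we have $q>0$ and $\Phi=\lambda$, and $\alpha:=\psi'(\lambda)$ tends to infinity. The following lemma says that the heights of the excursions are then governed by single jumps.

\begin{lemma}\label{lem:drift}
Let $Q:=\alpha\Wt$ and $N(x):=\int_{(x,\infty)}e^{-\lambda h}\Pi(\diff h)$. Then $Q\le1$, and for each $x>0$,
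\[
Q(x)\to1\quad\text{and}\quad \alpha\,\eta(x)\to N(x)\qquad\text{as }\mu\to\infty.
\]
\end{lemma}

\begin{proof}
We have $\psi(\beta+\lambda)-q=\beta(\alpha+\phi(\beta))$, where
\[
\phi(\beta):=\tfrac12\sigma^2\beta+\int_0^\infty(1-e^{-\beta x})N(x)\diff x
\]
does not depend on $\mu$. So the increasing function $Q$ has Laplace transform $\alpha/(\beta(\alpha+\phi(\beta)))$. Since $\phi(0+)=0$, it follows that $Q(\infty)=1$. With $\overline N(x):=\int_x^\infty N(w)\diff w$, we get
\[
\int_0^\infty e^{-\beta x}\alpha(1-Q(x))\diff x=\frac{\alpha\phi(\beta)}{\beta(\alpha+\phi(\beta))}\longrightarrow\frac{\phi(\beta)}{\beta}=\frac{\sigma^2}2+\int_0^\infty e^{-\beta x}\overline N(x)\diff x.
\]
By the continuity theorem for Laplace transforms of measures \cite[Section XIII.1]{Feller}, the integrals of $\alpha(1-Q)$ over compact subintervals of $(0,\infty)$ converge to those of $\overline N$. As $Q$ is monotone and $\overline N$ is continuous, $\alpha(1-Q(x))\to\overline N(x)$ for every $x>0$. Hence $Q(x)\to1$, and by \eqref{eq:eta},
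\[
\int_x^\infty\alpha\,\eta(w)\diff w=-\alpha\log Q(x)\longrightarrow\overline N(x).
\]
As $\eta$ is monotone and $N$ is continuous, this gives $\alpha\eta(x)\to N(x)$.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that \Cg{} fails for some $\gamma>0$, and let $C<e^\gamma$. Then there are $\mu>0$, $q>0$ and $a\in(0,b)$ such that the reward $g_a$ satisfies $1\le\Vt(0)<\infty$ and $V(0)>C\,\Vt(0)$.
\end{proposition}

\begin{proof}
Choose $c,\lambda>0$ that violate \Cg, and put $a_1:=c+\gamma/\lambda$. Thus
\[
\nu(c,a_1]<\int_{(c,b)}e^{-\lambda(h-c)}\nu(\diff h),
\]
which forces $a_1<b$ and $\nu(a_1,b)>0$. Let $\omega(\diff h):=n(\bar\epsilon\in\diff h)$. By Lemma \ref{lem:drift}, $\alpha\omega$ converges weakly on $[c,b]$ to the atomless measure $e^{-\lambda h}\nu(\diff h)$. For all large $\mu$ we therefore have
\[
\eta(a_1)>\eta(b)\qquad\text{and}\qquad\int_{(c,a_1]}e^{\lambda h}\omega(\diff h)\le e^{\lambda c}\,\omega(c,b].
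\]
It follows that
\begin{equation}\label{eq:allz}
\int_{(z,b]}\big(e^{\lambda h}\one_{\{h\le a_1\}}-e^{\lambda c}\big)\omega(\diff h)\le0\qquad\text{for all }z\in I.
\end{equation}
Indeed, the integrand is positive on $(c,a_1]$ and nonpositive elsewhere. So for $z\le a_1$ the integral is at most its value at $z=c$, and for $z>a_1$ the inequality is immediate.

Fix $\delta\in(0,a_1)$ and let $a:=a_1-\delta$. Given that $\epsilon(t_z)=y$, the height of the excursion lies in $[y,y+\delta]$ with probability $\Wt(\delta)/\Wt(y+\delta)\ge Q(\delta)$. Combining this with \eqref{eq:allz}, we get
\begin{equation}\label{eq:landing}
Q(\delta)\int_{[0,a)}e^{\lambda y}m_z(\diff y)\le\int_{\{z<h\le a_1\}}e^{\lambda h}\omega(\diff h)\le e^{\lambda c}\big(\eta(z)-\eta(b)\big).
\end{equation}
Lemma \ref{lem:eval}(ii) now gives $\Vt(0)\le e^{\lambda c}/Q(\delta)$, and immediate stopping gives $\Vt(0)\ge1$. On the other hand, $V(0)\ge e^{\lambda a}$ by \eqref{eq:Vga}. Hence
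\[
V(0)/\Vt(0)\ge Q(\delta)\,e^{\gamma-\lambda\delta}.
\]
This exceeds $C$ if we first take $\delta$ small and then $\mu$ large.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. A large drift was used to approach the worst case, but it is not needed to make thresholds suboptimal.

\begin{proposition}\label{prop:fixed}
Fix $X$ satisfying Assumption \ref{ass}, $q\ge0$ and $b>0$. Then $V=\Vt$ for every $g\in\G$ if and only if $\nu=0$.
\end{proposition}

\begin{proof}
If $\nu=0$, then \Cg{} holds for every $\gamma>0$, and Proposition \ref{prop:upper} applies. Otherwise, choose $0<c<a<b-c$ with $\nu(a,b-c)>0$. For $z\in I$ put
\[
\widehat m_z(\diff y):=\frac{\Wt(b-y)}{\Wt(b)}\,m_z(\diff y).
\]
By \eqref{eq:mass}, its total mass is $M_z:=\eta(z)-\eta(b)$, which is nonincreasing in $z$. A jump with size in $(a,b-c)$ takes $Y$ from $[0,c]$ into $(a,b)$. So, by the compensation formula,
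\[
\frac{m_c(a,b)}{\eta(c)}=\widetilde\p\big(a<Y_{\tau_c}<b\big)\ge\widetilde\E[\tau_c]\int_{(a,b-c)}e^{-\Phi h}\nu(\diff h)>0.
\]
Thus $\delta:=\widehat m_c(a,b)/M_c$ lies in $(0,1]$.

If $z\le z'$, then $\widehat m_z\le\widehat m_{z'}$ on $(z',\infty)$, because $t_z=t_{z'}$ whenever $\epsilon(t_z)>z'$. In particular $M_a>0$. We claim that
\[
\widehat m_z(c,a)\le(1-\delta)M_z\qquad\text{for all }z\in I.
\]
For $z<c$, the left side is at most $\widehat m_c(c,a)\le(1-\delta)M_c\le(1-\delta)M_z$. For $c\le z<a$, the claim follows from $\widehat m_z(a,b)\ge\delta M_c\ge\delta M_z$. For $z\ge a$, the left side is zero.

The function $L(y):=W(b)/W(b-y)$ is strictly increasing, with $L(0)=1$. The claim gives
\[
\int_{[0,a)}e^{\Phi y}m_z(\diff y)=\int_{[0,a)}L(y)\,\widehat m_z(\diff y)\le\big(\delta L(c)+(1-\delta)L(a)\big)M_z.
\]
For the reward $g_a$, Lemma \ref{lem:eval}(ii) and \eqref{eq:Vga} now yield $\Vt(0)<L(a)\le V(0)$.
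\end{proof}

\begin{remark}
Two of our restrictions cannot be removed.

(i) \emph{The reward must be monotone.} Let $\nu\ne0$, choose $a>0$ with $\nu(a,b)>0$, and take $H=\one_{(a-\delta,a+\delta)}$ with $\delta$ small. Let $\mu\to\infty$ with $\lambda=1$. Then $V(0)\ge1$ by Lemma \ref{lem:eval}(i). The left side of \eqref{eq:test} vanishes for $z\ge a+\delta$. For smaller $z$ it is at most $Q(\delta)^{-1}\int_{(a-\delta,a+2\delta]}e^{h}\omega(\diff h)$, as in \eqref{eq:landing}. Hence
\[
\limsup_{\mu\to\infty}\Vt(0)\le\frac{\nu(a-\delta,a+2\delta]}{\int_{(a+\delta,b)}e^{-h}\nu(\diff h)},
\]
which tends to $0$ with $\delta$.

(ii) \emph{The process must start at its maximum.} Take standard Brownian motion, $q=0$, $g=\one_{\{s-x<a\}}$ and $Y_0=y\in(a,b)$. The optimal value is $(b-y)/(b-a)$. A threshold strategy earns nothing unless $Y$ reaches $0$ before absorption, so it earns at most $(b-y)/b$. The ratio is unbounded as $a\uparrow b$.
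\end{remark}

\begin{remark}
We have not used Proposition 3.2 of \cite{EO}, which states the threshold value as $\max_zF_s(z)/\kappa(z)$, with $F_s$ defined in (3.4) of that paper. That expression can be smaller than $\Vt(s)$. If $g=e^{\theta s}H(s-x)$ with $0<\theta<\kappa(b)$, then the constant threshold $z$ earns
\[
\int_s^\infty e^{-\kappa(z)(r-s)}F_r(z)\diff r=\frac{F_s(z)}{\kappa(z)-\theta}.
\]
Our bounds concern the supremum over all Borel thresholds.
\end{remark}

\subsection{The value of the constant}
Let $\xi$ be a standard exponential variable. With $t=1/\lambda$, Fubini's theorem turns \Cg{} into
\begin{equation}\label{eq:jensen}
\E\,\nu(c,c+t\xi]\le\nu(c,c+\gamma t]\qquad\text{for all }c,t>0.
\end{equation}

\begin{proposition}\label{prop:gamma}
If $\nu=0$, then $\gamma^*=0$. If $\nu\ne0$, the following hold.
\begin{itemize}
\item[(i)] $\gamma^*\ge1$, with equality if and only if $\nu$ has a nonincreasing density on $(0,b)$.
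\item[(ii)] $\gamma^*<\infty$ if and only if there is a constant $A$ such that
\begin{equation}\label{eq:doubling}
\nu(c,c+2t]\le A\,\nu(c,c+t]\qquad\text{for all }c,t>0.
\end{equation}
\item[(iii)] Let $p\ge1$. Suppose that $\nu$ has a density $\pi$ such that $h^{1-p}\pi(h)$ is nonincreasing on $(0,b)$ and has a finite positive limit at $0$. Then $\gamma^*=\Gamma(p+1)^{1/p}$.
\end{itemize}
\end{proposition}

\begin{proof}
The case $\nu=0$ is clear.

(i) Suppose that \Cg{} holds. Let $\chi\ge0$ be smooth with compact support in $(0,b)$, and let $U$ be uniform on $(0,1)$. Multiplying \Cg{} by $\lambda\chi(c)$ and integrating over $c$ gives
\[
\int\E\,\chi(h-t\xi)\,\nu(\diff h)\le\gamma\int\E\,\chi(h-\gamma tU)\,\nu(\diff h).
\]
Only $h\ge\min\operatorname{supp}\chi$ contributes, and $\nu$ is finite there. By Taylor's formula, as $t\downarrow0$,
\[
(1-\gamma)\int\chi\,\diff\nu\le t\Big(1-\frac{\gamma^2}{2}\Big)\int\chi'\,\diff\nu+O(t^2).
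\]
Since $\nu\ne0$, this forces $\gamma\ge1$. If $\gamma^*=1$, then \eqref{eq:jensen} holds at $\gamma=1$ by right-continuity, and we obtain $\int\chi'\diff\nu\ge0$ for every such $\chi$. So the distributional derivative of $\nu$ is nonpositive on $(0,b)$, which means that $\nu$ has a nonincreasing density. Conversely, such a density makes $x\mapsto\nu(c,c+x]$ concave, and \eqref{eq:jensen} with $\gamma=1$ is Jensen's inequality.

(ii) Taking $\lambda=\gamma/t$ in \Cg{} gives \eqref{eq:doubling} with $A=e^{2\gamma}$. Conversely, assume \eqref{eq:doubling}. Given $c$ and $\lambda$, put $t:=\gamma/(2\lambda)$ and $c':=c+t$. The inequality in \Cg{} is equivalent to
\[
\int_{(c'+t,\infty)}e^{-\lambda(h-c)}\nu(\diff h)\le\int_{(c,c'+t]}\big(1-e^{-\lambda(h-c)}\big)\nu(\diff h).
\]
The right side is at least $(1-e^{-\gamma/2})\,\nu(c',c'+t]$. Splitting the left side over the intervals $(c'+2^jt,\,c'+2^{j+1}t]$ shows that it is at most
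\[
\nu(c',c'+t]\sum_{j\ge0}A^{j+1}e^{-2^{j-1}\gamma}.
\]
The sum tends to $0$ as $\gamma\to\infty$, so \Cg{} holds for large $\gamma$.

(iii) The function $x\mapsto\nu(c,x^{1/p}]$ is nondecreasing and concave on $[c^p,\infty)$. By the inequalities of Jensen and Minkowski,
\[
\E\,\nu(c,c+t\xi]\le\nu\big(c,\|c+t\xi\|_p\big]\le\nu\big(c,\,c+t\,\Gamma(p+1)^{1/p}\big].
\]
Conversely, let $c\downarrow0$ in \eqref{eq:jensen}, divide by $t^p$, and let $t\downarrow0$. The ratio $\nu(0,x]/x^p$ is bounded and has a positive limit at $0$. Dominated convergence therefore gives $\Gamma(p+1)=\E\,\xi^p\le\gamma^p$.
\end{proof}

\section{Selling a Bank under Capital Requirements}\label{sec:bank}

In the bank model of \cite[Section 4]{EO}, the assets are worth $e^X$ and the debt is $e^{S-b}$. The class $\G$ contains the asset value $e^x$ and the equity $(e^x-e^{s-b})^+$. It also contains our extremal reward $g_a$. This describes a sale at a price determined by the peak size of the bank, which is permitted only while the leverage ratio $e^{Y-b}$ is below $e^{a-b}$. After a loss that breaks this requirement, a threshold strategy that has been triggered earns nothing, although the bank might have recovered.

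The example in \cite{EO} has no penalty, but it has a running income. Suppose that an income $f(X,S)\ge0$ is received until $\tau\wedge\zeta$, and write $\bar V$ and $\bar V_{\mathrm{th}}$ for the resulting values. Let $V_f(s)$ be the expected discounted income up to $\zeta$, which is earned by the threshold $l\equiv b$. Then $\bar V\le V_f+V$ and $\bar V_{\mathrm{th}}\ge\max\{V_f,\Vt\}$. If $\gamma^*<\infty$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:income}
\bar V(s)\le\big(1+e^{\gamma^*}\big)\bar V_{\mathrm{th}}(s)\qquad\text{for all }g\in\G.
\end{equation}

\subsection{Exponential jumps}
For Brownian motion with drift and exponential jumps, the process used in \cite{EO}, Proposition \ref{prop:gamma}(i) gives $R=e$ for every volatility, positive jump intensity, mean jump size and $b$. Without the jumps, $R=1$.

The constant $e$ can also be seen in closed form and without discounting. Let $q=0$, and let $X_t$ be $t$ minus a compound Poisson process with rate $1$ and exponential jumps of parameter $\rho\in(0,1]$. Then $\psi(\beta)=\beta-\beta/(\rho+\beta)$, $\Phi=1-\rho$, and
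\[
W(x)=1+\int_0^xe^{(1-\rho)w}\diff w\le e^x,\qquad \kappa(x)=\frac{e^{(1-\rho)x}}{W(x)},\qquad\eta(x)=\frac{\rho}{W(x)}.
\]
Since $e^{-\rho b}<\kappa(b)<1$, we can define $a\in(0,b)$ by $e^{-\rho a}=\kappa(b)$. Under $\widetilde\p$ the jumps are standard exponential, so $m_z(\diff y)=\eta(z)e^{-(y-z)}\diff y$ on $(z,\infty)$. For $0\le z<a$ we find
\[
\int_{[0,a)}e^{\Phi y}m_z(\diff y)=\kappa(z)-\frac{e^z}{W(z)}\,\kappa(b)\le\kappa(z)-\kappa(b)=\eta(z)-\eta(b).
\]
Thus \eqref{eq:test} holds with $K=1$. For the reward $g_a$, Lemma \ref{lem:eval} and \eqref{eq:Vga} give
\[
\Vt(0)=1,\qquad V(0)\ge\frac{W(b)}{W(b-a)}\ge\kappa(b)^{-(1-\rho)/\rho}.
\]
No threshold strategy improves on selling at once. If $\rho=1$ and $b=e-1$, then $X$ is a martingale, $a=1$, and $V(0)\ge e/(e-1)\approx1.58$. If $\rho<1$ and $b\to\infty$, the last bound tends to $(1-\rho)^{-(1-\rho)/\rho}$, which tends to $e$ as $\rho\downarrow0$.

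\subsection{Other jump distributions}
Part (i) of Proposition \ref{prop:gamma} covers hyperexponential, stable and tempered stable jumps, and part (iii) covers gamma and Weibull jumps of shape $p\ge1$. If $\nu$ is finite and nonzero, iterating \eqref{eq:doubling} with $c\downarrow0$ gives $\nu(0,2^{-j}b]\ge A^{-j}\nu(0,b)$. So $\gamma^*=\infty$ whenever $\nu\ne0$ and $\nu(0,h]$ vanishes faster than every power of $h$. We obtain the following values, for every $\sigma\ge0$ and $b>0$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lc}
\hline
Jump sizes & $R(\sigma,\Pi,b)$\\
\hline
None smaller than $b$ & $1$\\
Exponential, hyperexponential, stable, tempered stable & $e$\\
Gamma or Weibull of shape $2$ & $e^{\sqrt2}\approx4.11$\\
Gamma or Weibull of shape $p\ge1$ & $\exp\big(\Gamma(p+1)^{1/p}\big)$\\
Lognormal, inverse Gaussian & $\infty$\\
\hline
\end{tabular}
\end{center}

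Two constants remain undetermined. With a running income, Theorem \ref{thm:main} and \eqref{eq:income} only place the best constant between $e^{\gamma^*}$ and $1+e^{\gamma^*}$. For rewards that depend on $x$ alone, the guarantee $e^{\gamma^*}$ holds, but we do not claim that it is sharp, since the rewards $g_a$ depend on $s$ as well.

\begin{thebibliography}{99}

\bibitem{AKP} F. Avram, A. E. Kyprianou and M. R. Pistorius. Exit problems for spectrally negative L\'evy processes and applications to (Canadized) Russian options. \emph{Ann. Appl. Probab.} 14 (2004), 215--238.

\bibitem{Bertoin} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{CvS} M. B. Carvajal Pinto and K. van Schaik. Optimally stopping at a given distance from the ultimate supremum of a spectrally negative L\'evy process. arXiv:1904.11911.

\bibitem{CKS} T. Chan, A. E. Kyprianou and M. Savov. Smoothness of scale functions for spectrally negative L\'evy processes. \emph{Probab. Theory Related Fields} 150 (2011), 691--708.

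\bibitem{EO} M. Egami and T. Oryu. Optimal stopping when the absorbing boundary is following after. arXiv:1308.0509, version of August 18, 2014.

\bibitem{EO2} M. Egami and T. Oryu. Explicit solutions for optimal stopping of maximum process with absorbing boundary that varies with it. arXiv:1509.08203.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.

\bibitem{GMZ} A. Goldenshluger, Y. Malinovsky and A. Zeevi. Optimal single threshold stopping rules and sharp prophet inequalities. arXiv:2404.12949.

\bibitem{Kyprianou} A. E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer, 2014.

\bibitem{KO} A. E. Kyprianou and C. Ott. A capped optimal stopping problem for the maximum process. \emph{Acta Appl. Math.} 129 (2014), 147--174.

\bibitem{LeungZhang} T. Leung and H. Zhang. Optimal trading with a trailing stop. arXiv:1701.03960.

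\bibitem{LY} Y.-S. Lin and Y.-C. Yao. One-sided solutions for optimal stopping problems with logconcave reward functions. arXiv:1710.04339.

\bibitem{LongZhang} M. Long and H. Zhang. On the optimality of threshold type strategies in single and recursive optimal stopping under L\'evy models. arXiv:1707.07797.

\bibitem{MPM} A. Mijatovi\'c, M. R. Pistorius and D. Mata. Optimal time to sell a stock in the presence of gap, default and volatility risks. arXiv:2612.16306.

\bibitem{Ott} C. Ott. Optimal stopping problems for the maximum process with upper and lower caps. \emph{Ann. Appl. Probab.} 23 (2013), 2327--2356.

\bibitem{Peskir} G. Peskir. Optimal stopping of the maximum process: the maximality principle. \emph{Ann. Probab.} 26 (1998), 1614--1640.

\bibitem{PS} G. Peskir and A. N. Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.

\bibitem{Pistorius} M. R. Pistorius. An excursion-theoretical approach to some boundary crossing problems and the Skorokhod embedding for reflected L\'evy processes. In \emph{S\'eminaire de Probabilit\'es XL}, Springer, 2007, 287--307.

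\bibitem{RZ} N. Rodosthenous and H. Zhang. When to sell an asset amid anxiety about drawdowns. arXiv:2006.00282.

\bibitem{SC} E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Ann. Probab.} 12 (1984), 1213--1216.

\bibitem{SS} L. Shepp and A. N. Shiryaev. The Russian option: reduced regret. \emph{Ann. Appl. Probab.} 3 (1993), 631--640.

\end{thebibliography}

\end{document}
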